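# On the Quadratic Convergence of Primal-Dual Interior Point Methods for Degenerate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the primal-dual Newton method for linear programs, with strictly feasible iterates and a common primal and dual step size. Suppose that the centering parameter, and the fraction by which a step stops short of the boundary, are proportional to the duality gap. We prove that the gap tends to zero, and that it does so 1-step Q-quadratically if and only if all limit points are strictly complementary. This holds whenever one iterate lies in a wide neighborhood of the central path and has a sufficiently small gap. Non-degeneracy is not assumed, and no neighborhood is enforced. We derive two polynomial variants that converge quadratically from every interior starting point. Finally, we show that confining the iterates to a prescribed wide neighborhood can destroy the quadratic rate, which answers a question of Tunçel.

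**Keywords:** Linear programming, interior point methods, degeneracy, quadratic convergence, wide neighborhoods, potential function.

## 1 Introduction

The simplest primal-dual interior point method takes a Newton step towards the central path and shortens it so as to remain interior. Zhang, Tapia and Dennis [ZTD92] proved its quadratic convergence when the centering parameter and the unused fraction of the step to the boundary are both $O(x^Ts)$. They assumed that the iterates converge to a non-degenerate, strictly complementary solution. Zhang and Tapia [ZT92] removed non-degeneracy under the assumption that all iterates lie in one wide neighborhood of the central path (see also Tapia, Zhang and Ye [TZY95]). However, once the two parameters are fixed, no freedom is left to enforce that assumption, and steps that almost reach the boundary seem likely to violate it.

Tunçel [Tu92] enforced the neighborhood through the step size. His algorithm calculates one projection per iteration, needs $O(nt)$ iterations for $t$ bits of improvement, and is 1-step Q-quadratically convergent on non-degenerate problems. It requires a data dependent constant, which has to be known or estimated. He observed that degeneracy can make the centering component too large for his analysis, and asked whether the quadratic rate survives nevertheless.

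Fast convergence without non-degeneracy is known for other algorithms. Mehrotra [Me93] and Ye, Güler, Tapia and Zhang [YGTZ93] proved a quadratic rate for a predictor-corrector method with two projections per iteration. Potra [Po04] and Ai and Zhang [AZ05] gave predictor-corrector methods in wide neighborhoods. Pure affine scaling steps in slowly widening neighborhoods give Q-order two (see Wright [Wr97]). Gonzaga [Go97] obtained a 1-step Q-quadratic rate with a safeguarded algorithm in a narrow neighborhood, and Tütüncü [Tt01] obtained it with a different search direction. To our knowledge, the behavior of the original method on degenerate problems has remained open, as has Tunçel's question.

In this paper, we show that the centrality assumption of [ZT92] can be derived, provided the two parameters are of the exact order of the gap. A step may push a complementarity product very close to zero. But when a group of products is much smaller than all the others, its share of the duality gap cannot decrease. An induction on the size of the group then bounds every share away from zero.

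Section 2 describes a generic algorithm that enforces no neighborhood. In section 3, we give the induction and prove that the gap tends to zero. Section 4 contains the main result: the convergence is 1-step Q-quadratic exactly when the limit points are strictly complementary, and one well centered iterate with a small enough gap guarantees this. We then give two variants, with $O(nt)$ and $O(\sqrt n\,t)$ bounds from well centered starting points. They converge quadratically from every interior point and need no data dependent constant. In section 5, we answer Tunçel's question in the negative. A wide neighborhood containing the iterates exists, but its width cannot be prescribed independently of the problem.

## 2 Generic Primal-Dual Algorithm without Neighborhoods

Consider the pair
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank. Throughout, we assume that the set $\mathcal F_o$ of feasible pairs $(x,s)>0$ is non-empty. Then the feasible pairs with $x^Ts$ below any given bound form a bounded set. We write $e$ for the vector of ones, $X$ for the diagonal matrix of a vector $x$, and $v(J):=\sum_{j\in J}v_j$. For $(x,s)\in\mathcal F_o$ let
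$$\mu:=\frac{x^Ts}{n},\qquad w_j:=\frac{x_js_j}{\mu},\qquad \omega:=\min_j w_j .$$
Thus $e^Tw=n$ and $\omega\le1$. For $\beta\in(0,1)$ and $q\ge0$, the wide neighborhood and the potential function of [Tu92] are
$$\mathcal N_\infty^-(\beta):=\{(x,s)\in\mathcal F_o:\omega\ge1-\beta\},\qquad \psi_q:=q\log\mu-\log\omega .$$

Given a centering parameter $\gamma\in(0,1)$, the search direction solves
$$A\,dx=0,\qquad A^Tdy+ds=0,\qquad S\,dx+X\,ds=\gamma\mu e-Xs. \tag{1}$$
This takes one projection. A step of size $\alpha\in(0,1]$ leads to $(x^+,s^+):=(x,s)+\alpha(dx,ds)$. Put
$$p_j:=\frac{dx_j\,ds_j}{\mu},\qquad \kappa:=\max_j\frac{-p_j}{w_j},\qquad \theta:=1-\alpha+\alpha\gamma .$$
Since $e^Tp=0$, we have $\kappa\ge0$. From (1),
$$\mu^+=\theta\mu, \tag{2}$$
$$\theta w_j^+=(1-\alpha)w_j+\alpha\gamma+\alpha^2p_j, \tag{3}$$
$$\frac{x_j^+}{x_j}+\frac{s_j^+}{s_j}=2-\alpha+\frac{\alpha\gamma}{w_j}. \tag{4}$$
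The last equation of (1) also gives $4w_jp_j\le(\gamma-w_j)^2$. Hence, for every index set $J$,
$$-p(J)=\sum_{j\notin J}p_j\le\frac14\sum_{j\notin J}\Big(w_j+\frac{\gamma^2}{w_j}\Big). \tag{5}$$

The *generic algorithm* starts anywhere in $\mathcal F_o$ and takes steps that satisfy, for some constants $K\ge1$ and $\bar\gamma\in(0,1)$,

- **(A1)** $\min\{1,\mu_k\}/K\le\gamma_k\le\bar\gamma$;
- **(A2)** $(x^{k+1},s^{k+1})\ge(\gamma_k/K)\,(x^k,s^k)$;
- **(A3)** $1/[1+K(\gamma_k+\kappa_k)]\le\alpha_k\le1$.

Condition (A2) says that the step is not too long, and (A3) that it is not too short. For the quadratic rate we add

- **(A4)** $\gamma_k\le K\mu_k$.

The main example is the usual rule based on the ratio test.

**Algorithm A:**

Given $(x^0,s^0)\in\mathcal F_o$, $\bar\gamma,\bar\tau\in(0,1)$ and arbitrary $\rho,\rho'>0$, for $k=0,1,\dots$ do

1. Set $\gamma_k:=\min\{\bar\gamma,\rho\mu_k\}$ and $\tau_k:=\max\{\bar\tau,1-\rho'\mu_k\}$.
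2. Solve (1), and let $\hat\alpha_k:=\sup\{\alpha:(x^k,s^k)+\alpha(dx,ds)\ge0\}$.
3. Take the step of size $\alpha_k:=\min\{1,\tau_k\hat\alpha_k\}$.

**Proposition 2.1.** *Algorithm A satisfies (A1)-(A4), with $K$ depending only on $\bar\gamma,\bar\tau,\rho,\rho'$.*

**Proof:** Both $\gamma$ and $1-\tau$ are within constant factors of $\min\{1,\mu\}$, and $(x^+,s^+)\ge(1-\tau)(x,s)$. This gives (A1), (A2) and (A4). The right hand side of (3) is positive for $0\le\alpha\le1/(1+\kappa)$, so $\hat\alpha\ge1/(1+\kappa)$. Therefore $1/\alpha-1\le(1-\tau+\kappa)/\bar\tau$, which gives (A3). □

## 3 A Bound on the Centering Function

The centering function $\psi_0=-\log\omega$ need not decrease along the iterates. We bound it by following all partial sums of $w$ at once. For $\epsilon\in(0,1]$, call a step *$\epsilon$-regular* if

- **(R1)** $w_j^+\ge\epsilon w_j^2$ for all $j$;
- **(R2)** $w^+(J)\ge w(J)$ for every non-empty proper subset $J$ with $w(J)\le\epsilon\min_{j\notin J}w_j$.

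**Lemma 3.1.** *Along any finite or infinite sequence of $\epsilon$-regular steps,*
$$\omega_k\ge\Big(\frac{\epsilon^3\omega_0}{4n}\Big)^{2^{n-1}}\quad\text{for all }k.$$

**Proof:** Let $\eta:=\epsilon^3/(4n)$, $a_n:=\omega_0$, and $a_r:=\eta a_{r+1}^2$ for $r<n$. We show by downward induction on $r$ that $w^k(J)\ge a_r$ for all $k$ and all $J$ with $|J|=r$. The case $r=n$ is clear.

Let $|J|=r<n$. Initially $w^0(J)\ge\omega_0\ge a_r$. Consider a step from a point with $w(J)\ge a_r$.

If $w(J)\le\epsilon a_{r+1}/2$, then the hypothesis for $J\cup\{j\}$ gives $w_j\ge a_{r+1}/2$ for every $j\notin J$. So (R2) applies, and $w^+(J)\ge a_r$.

If $w(J)>\epsilon a_{r+1}/2$, then (R1) gives $w^+(J)\ge\epsilon\,w(J)^2/n\ge a_r$.

Hence $\omega_k\ge a_1\ge\eta a_1=(\eta\omega_0)^{2^{n-1}}$. □

We need two consequences of (3) and (4). First, for non-empty $J$,
$$w(J)\le\tfrac12\ \text{ and }\ \alpha\,p(J)\ge-\tfrac\gamma2\quad\Longrightarrow\quad w^+(J)\ge w(J). \tag{6}$$
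Indeed, (3) then gives $\theta w^+(J)\ge(1-\alpha)w(J)+\alpha\gamma/2\ge\theta w(J)$.

Second, the larger ratio in (4) is at least $(1+\alpha\gamma/w_j)/2$, and under (A2) the smaller is at least $\gamma/K$. So
$$w_j^+\ge\theta w_j^+\ge\frac{\gamma}{2K}\,(w_j+\alpha\gamma). \tag{7}$$

**Theorem 3.1.** *Under (A1)-(A3), $\mu_k\to0$ from every starting point in $\mathcal F_o$.*

**Proof:** Suppose not. Since $\mu_k$ decreases, (A1) gives $\gamma_k\ge g$ for some $g>0$. We claim that every step is $\epsilon$-regular with $\epsilon:=g^3/(2Kn^2)$.

Property (R1) follows from (7) and $w_j\le n$. For (R2), let $a:=\min_{j\notin J}w_j\le n$ and suppose $w(J)\le\epsilon a$. Then $w(J)\le1/2$, and (5) gives
$$-p(J)\le\tfrac14(n+n/a)\le n^2/(2a).$$
If $\alpha\le ga/n^2$, then (6) applies. Otherwise (7) gives $w^+(J)\ge\alpha g^2/(2K)\ge\epsilon a\ge w(J)$. This proves the claim.

By Lemma 3.1, $\omega_k$ is bounded away from zero. Then $\kappa_k$ is bounded by (5), and $\alpha_k$ is bounded away from zero by (A3). Since $\theta_k\le1-\alpha_k(1-\bar\gamma)$, we get $\mu_k\to0$, a contradiction. □

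The constant $\epsilon$ in this proof vanishes with $\gamma$. In the next section we show that, near strictly complementary solutions, steps are regular with a constant that does not.

## 4 Analysis and Convergence Results

Fix a strictly complementary optimal pair $(x^*,s^*)$, which exists by [GT56]. As in Bonnans and Gonzaga [BG96], we sort the variables into large and small ones:
$$(z_j,u_j):=(x_j,s_j)\ \text{ if }x_j^*>0,\qquad (z_j,u_j):=(s_j,x_j)\ \text{ if }s_j^*>0 .$$
Then $z^*>0$ and $u^*=0$. We rearrange $(dx,ds)$ into $(dz,du)$ in the same way. Let $\mathcal L$ be the corresponding rearrangement of $\ker A\times R(A^T)$. The two parts of any vector in $\mathcal L$ are orthogonal.

In the proofs, $C$ denotes a positive constant that may change from line to line. It depends on the data and on the parameters fixed in the statement being proved, but not on the iterate.

Since $(z-z^*,u)\in\mathcal L$, we have $(z^*)^Tu=n\mu$. Together with $z_ju_j=\mu w_j$ and boundedness, this gives, for $\mu\le1$,
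$$\|u\|\le C\mu,\qquad w_j/C\le z_j\le C,\qquad u_j\ge\mu w_j/C. \tag{8}$$

Let $\mathcal U$ be the projection of $\mathcal L$ onto its second part. Choose a linear map $M$ with $(Mv,v)\in\mathcal L$ for all $v\in\mathcal U$. The vectors $u$, $du$ and $\hat u:=u+du$ lie in $\mathcal U$. Both $(Mv,v)$ and $(Mv+dz-M\,du,\,v)$ belong to $\mathcal L$, so
$$v^Tdz=v^TM\,du\qquad\text{for all }v\in\mathcal U. \tag{9}$$
The last equation of (1) reads
$$z_j\hat u_j+u_j\,dz_j=\gamma\mu. \tag{10}$$

We use the following result of Stewart [St89] and Todd [To90], which goes back to Dikin: *if $G$ has full column rank, then the matrices $G(G^TDG)^{-1}G^TD$ are bounded uniformly over all positive diagonal $D$.*

Let the columns of $G$ be a basis of $\mathcal U$, let $D:=ZU^{-1}$, and let $P$ be the resulting projection onto $\mathcal U$. Then $\|P\|\le C$ and $P^TD=DP$. By (9), $P^Tdz=P^TM\,du$. Write (10) as $D\hat u+dz=\gamma\mu U^{-1}e$ and apply $P^T$. We obtain
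$$\hat u=\gamma\mu\,PZ^{-1}e-D^{-1}P^TM\,du, \tag{11}$$
$$dz=\gamma\mu\,(I-P^T)U^{-1}e+P^TM\,du. \tag{12}$$

The next lemma is the main step. It makes no assumption on $\omega$.

**Lemma 4.1.** *For all $K\ge1$ and $\zeta>0$ there are $\bar\mu,\epsilon\in(0,1]$ such that every step satisfying (A1)-(A3), $\mu\le\bar\mu$, $z\ge\zeta e$ and $z^+\ge\zeta e$ is $\epsilon$-regular.*

**Proof:** We have $\mu\le K\gamma$, $\|D^{-1}\|\le C\mu$ and $z_j^+/z_j\ge1/C$. By (11),
$$\|\hat u\|\le C\gamma\mu+C\mu(\|\hat u\|+\mu).$$
For $\bar\mu$ small enough, this inequality, (8) and (10) yield
$$\|\hat u\|\le C\gamma\mu,\qquad\|du\|\le C\mu,\qquad|dz_j|\le C\gamma/w_j. \tag{13}$$

*(R1).* Since $w_j\le n$,
$$\frac{u_j^+}{u_j}=1-\alpha+\alpha\frac{\hat u_j}{u_j}\ge\theta-\frac{C\gamma}{w_j}.$$
By (A2), $\gamma\le Ku_j^+/u_j$. Hence $\theta\le(C/w_j)\,u_j^+/u_j$, and
$$w_j^+=\frac{w_j}{\theta}\cdot\frac{z_j^+}{z_j}\cdot\frac{u_j^+}{u_j}\ge\frac{w_j^2}{C}.$$

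*(R2).* Let $J$ be a non-empty proper subset, and let $a:=\min_{j\notin J}w_j\le n$. For $v\in\mathcal U$, (9) and (13) give
$$\Big|\sum_{j\in J}v_j\,dz_j\Big|=\Big|v^TM\,du-\sum_{j\notin J}v_j\,dz_j\Big|\le C\|v\|\,\frac\gamma a .$$
The left hand side depends only on the subvector $v_J$. The restriction map $v\mapsto v_J$ on $\mathcal U$ has a linear right inverse on its range, and there are finitely many sets $J$. So we may replace $\|v\|$ by $\|v_J\|$, at the cost of a larger $C$.

Apply this to $v=u$, for which $\|u_J\|\le\mu w(J)/\zeta$, and to $v=\hat u$. For some constant $C_1$,
$$\Big|\sum_{j\in J}u_j\,dz_j\Big|\le C_1\gamma\mu\,\frac{w(J)}{a},\qquad \Big|\sum_{j\in J}\hat u_j\,dz_j\Big|\le C_1\frac{\gamma^2\mu}{a}. \tag{14}$$
Suppose that $w(J)\le\epsilon a$, where $\epsilon\le\min\{1/(4C_1),1/(2n)\}$. Then $w(J)\le1/2$, and the first quantity in (14) is at most $\gamma\mu/4$.

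If $\alpha\gamma\le a/(4C_1)$, then $du=\hat u-u$ and (14) give $\alpha\,p(J)\ge-\gamma/2$. So (6) applies.

If $\alpha\gamma>a/(4C_1)$, we use (10):
$$\sum_{j\in J}z_ju_j^+\ge\alpha\sum_{j\in J}z_j\hat u_j=\alpha\Big(|J|\gamma\mu-\sum_{j\in J}u_j\,dz_j\Big)\ge\frac34\alpha\gamma\mu .$$
As $z_j^+/z_j\ge1/C$ and $\mu^+\le\mu$, it follows that $w^+(J)\ge a/C$. This is at least $w(J)$ if $\epsilon$ is small enough. □

**Remark:** Estimate (14) says that a group of small products almost decouples from the rest. A similar decoupling underlies the layered steps of Vavasis and Ye [VY96].

The second lemma is an estimate of a familiar kind (compare [YGTZ93] and [MW95]). We need its explicit dependence on $\omega$. Let $\delta:=\|Z^{-1}dz\|_\infty$.

**Lemma 4.2.** *For every $K\ge1$ there is a constant $C_2\ge1$ such that every step satisfying (A1), (A3), $\mu\le1$ and $\gamma/\omega\le1/C_2$ has*
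$$\delta\le C_2\gamma/\omega\qquad\text{and}\qquad\theta\le C_2\gamma/\omega .$$

**Proof:** The matrix $\tilde P:=D^{1/2}PD^{-1/2}$ is an orthogonal projection, and
$$Z^{-1}(I-P^T)U^{-1}=(UZ)^{-1/2}(I-\tilde P)(UZ)^{-1/2}.$$
So the first term of (12) contributes at most $\sqrt n\,\gamma/\omega$ to $\delta$. By (8), the second contributes at most $C\|du\|/\omega$.

From (10), $|du_j|/u_j\le1+\gamma/\omega+\delta\le2+\delta$. Thus $\|du\|\le C\mu(2+\delta)$. Since $\mu\le K\gamma$, we get $\delta\le C(1+\delta)\gamma/\omega$.

When $\gamma/\omega$ is small, this implies $\delta\le C\gamma/\omega\le1$, and then $\kappa\le3\delta$. Finally, (A3) gives $\theta\le1-\alpha+\gamma\le K(\gamma+\kappa)+\gamma$. □

**Theorem 4.1.** *Assume (A1)-(A3), and suppose that every limit point of the iterates is strictly complementary. Then all iterates lie in one wide neighborhood, and there is a constant $C$ such that*
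$$\gamma_k\le\mu_{k+1}/\mu_k\le C\gamma_k\qquad\text{for all }k.$$

**Proof:** By Theorem 3.1 and (8), $u^k\to0$. So $z>0$ at every limit point. The iterates and their limit points form a compact set, and hence $z^k\ge\zeta e$ for some $\zeta>0$.

By Lemma 4.1, all steps from some index on are $\epsilon$-regular. By Lemma 3.1, $\inf_k\omega_k>0$.

We always have $\gamma_k\le\theta_k\le1$. Once $\mu_k\le1$, we also have $\theta_k\le C_2\gamma_k/\omega_k$. This follows from Lemma 4.2 if the right hand side is at most one, and is trivial otherwise. □

In particular, under these assumptions $\gamma_k\to0$ gives superlinear convergence. We now show that under (A4) a single good iterate replaces the assumption on the limit points.

**Theorem 4.2.** *For all $K\ge1$ and $\beta\in(0,1)$ there are positive constants $\mu^*,\omega^*,C^*$, depending only on the data, $K$ and $\beta$, with the following property. If (A1)-(A4) hold, $(x^0,s^0)\in\mathcal N_\infty^-(\beta)$ and $\mu_0\le\mu^*$, then*
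$$\omega_k\ge\omega^*\qquad\text{and}\qquad\mu_{k+1}\le C^*\mu_k^2\qquad\text{for all }k.$$

**Proof:** By (8), there is $\zeta>0$, depending only on the data and $\beta$, such that $z^0\ge2\zeta e$ whenever $\mu_0\le1$. Take $\bar\mu$ and $\epsilon$ from Lemma 4.1, and set
$$\omega^*:=\Big(\frac{\epsilon^3(1-\beta)}{4n}\Big)^{2^{n-1}},\qquad C^*:=\frac{C_2K}{\omega^*},\qquad\mu^*:=\min\Big\{\bar\mu,\frac1{4C^*}\Big\}.$$

Suppose inductively that $z^0,\dots,z^k\ge\zeta e$. Then the first $k$ steps are $\epsilon$-regular, so $\omega_i\ge\omega^*$ for $i\le k$. Lemma 4.2 gives $\delta_i,\theta_i\le C^*\mu_i\le1/4$ for $i\le k$. Hence
$$\sum_{i\le k}\delta_i\le\sum_{i\ge0}4^{-i-1}<\frac12,$$
and so $z^{k+1}\ge z^0\prod_{i\le k}(1-\delta_i)\ge\zeta e$. This completes the induction and proves both bounds. □

**Theorem 4.3.** *Assume (A1)-(A4); for instance, let the iterates be generated by Algorithm A. Then $\mu_k\to0$, and the following are equivalent:*

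*(a) every limit point of the iterates is strictly complementary;*

*(b) $\psi_q(x^k,s^k)$ is bounded above for some $q\in[0,1)$;*

*(c) some wide neighborhood contains infinitely many iterates;*

*(d) some wide neighborhood contains all iterates;*

*(e) $\mu_{k+1}=O(\mu_k^2)$.*

*When these hold, the iterates themselves converge 1-step Q-quadratically to a strictly complementary optimal pair.*

**Proof:** Theorem 4.1 and (A4) show that (a) implies (d) and (e). Clearly (d) implies (b) and (c). Theorem 4.2, applied at a sufficiently late iterate, shows that (c) implies (d).

*(e) ⇒ (b).* By (A1), $\theta_k\le C\gamma_k$. So (7) gives $\omega_{k+1}\ge\omega_k/C$. The change in $\psi_{1/2}$ is then at most $\frac12\log\theta_k+\log C$, which is eventually negative.

*(b) ⇒ (a).* We have $\gamma_k/\omega_k\le C\mu_k^{1-q}\to0$. By Lemma 4.2, $\delta_k,\theta_k\le C\mu_k^{1-q}$ for large $k$. So $\mu_k$ decreases superlinearly, and $\sum_k\delta_k<\infty$. Since $|z_j^{k+1}/z_j^k-1|\le\delta_k$, the vectors $z^k$ converge to a positive vector $z^\infty$, while $u^k\to0$.

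Finally, under (d) we have $\delta_k=O(\mu_k)$, and so
$$\|z^k-z^\infty\|\le C\sum_{i\ge k}\mu_i=O(\mu_k).$$
Since $(z^*)^Tu^k=n\mu_k$, the norm $\|u^k\|$ is within constant factors of $\mu_k$. The same is therefore true of the distance from the $k$th iterate to the limit, and (e) finishes the proof. □

**Remark:** The consequences of (d) are essentially known; see [GY93], [ZT92] and [TZY95]. What is new is that (d) follows from each of the other conditions.

### 4.1 A Potential Reduction Algorithm

Condition (b) can be enforced by an explicit step size. The step size of [Tu92] is the largest $\alpha\le1/(1+\gamma)$ with $-\alpha p_j\le\beta\gamma$ for all $j$. We add one term to this test, and require
$$-\alpha p_j\le\tfrac14\big[\gamma+(1-\alpha)w_j\big]\qquad\text{for all }j. \tag{15}$$
Step sizes controlled by a potential function also appear in [Tu94] and [MW95], and the mixing of fast and safe steps in [Wr97].

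**Algorithm B:**

Given $(x^0,s^0)\in\mathcal F_o$ and an arbitrary $\rho>0$, for $k=0,1,\dots$ do

1. If $k\ge1$, $\gamma_{k-1}<1/4$ and $\alpha_{k-1}<1/2$, set $\gamma_k:=1/4$. Otherwise set $\gamma_k:=\min\{1/4,\rho\mu_k\}$.
2. Solve (1).
3. Take the largest step $\alpha_k\le1/(1+\gamma_k)$ that satisfies (15).

**Theorem 4.4.** *From every $(x^0,s^0)\in\mathcal F_o$ and for every $t\ge1$, Algorithm B has $\mu_k\le2^{-t}\mu_0$ whenever*
$$k\ge66\,n\,[t+\psi_0(x^0,s^0)]+1 .$$
*Its iterates lie in one wide neighborhood and converge 1-step Q-quadratically to a strictly complementary optimal pair.*

**Proof:** By (3) and (15),
$$\theta w_j^+\ge(1-\alpha)\big(1-\tfrac\alpha4\big)w_j+\tfrac34\alpha\gamma. \tag{16}$$
The same holds for all shorter steps, so the iterates remain in $\mathcal F_o$. From (16),
$$\theta\,\frac{\omega^+}{\omega}\ge\theta\big(1-\tfrac\alpha4\big)-\tfrac14\alpha\gamma(1-\alpha)+\tfrac34\alpha\gamma\Big(\frac1\omega-1\Big).$$
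Using $1-\alpha\le\theta\le1$, $\gamma\le1/4$ and Bernoulli's inequality, we get
$$\frac{\omega^+}{\omega}\ge1-\tfrac5{16}\alpha+\tfrac34\alpha\gamma\Big(\frac1\omega-1\Big),\qquad\theta^{3/4}\le1-\tfrac9{16}\alpha .$$
Therefore
$$\exp(\psi_{3/4}-\psi_{3/4}^+)=\frac{\omega^+}{\omega\,\theta^{3/4}}\ge1+\frac\alpha4\Big(1-\gamma+\frac\gamma\omega\Big)\ge1+\frac\alpha8\Big(1+\frac\gamma\omega\Big). \tag{17}$$

By (5), $-4p_j\le n(1+\gamma/\omega)$. So the step size satisfies $\alpha\ge\gamma/[n(1+\gamma/\omega)]$. The right hand side of (17) is thus at least $1+1/(32n)$ if $\gamma=1/4$ or $\alpha\ge1/2$. At least one of any two consecutive iterations is of this kind.

Hence $\psi_{3/4}$ never increases, and it drops by at least $1/(33n)$ every two iterations. Since $\psi_0\ge0$,
$$\tfrac34\log(\mu_k/\mu_0)\le\psi_0(x^0,s^0)-\lfloor k/2\rfloor/(33n).$$
This proves the iteration bound.

It remains to verify (A1)-(A4) for large $k$. The step $1/(1+\gamma+4\kappa)$ satisfies (15), which gives (A3).

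For (A2), put $\xi:=1-\alpha+\alpha\gamma/w_j\ge\gamma/(1+\gamma)$. The two ratios in (4) have sum $1+\xi$ and, by (16), product at least $3\xi/4$. So each is at least $3\xi/[4(1+\xi)]\ge\gamma/2$.

Since $\psi_{3/4}$ is bounded above, $\mu_k/\omega_k\to0$. By Lemma 4.2, every sufficiently late iteration with $\gamma_k=\rho\mu_k$ has $1-\alpha_k\le\theta_k\le1/2$. It is therefore followed by an iteration with $\gamma_{k+1}=\rho\mu_{k+1}$. The same is true of every late iteration with $\gamma_k=1/4$. So eventually $\gamma_k=\rho\mu_k$, and Theorem 4.3 applies through condition (b). □

### 4.2 A Safeguard for Algorithm A

We can also keep the steps of Algorithm A unchanged and add a safeguard that is used only finitely often. Let
$$\phi:=-\sum_j\log w_j,\qquad H:=\sum_j\frac{(1-w_j)^2}{w_j}=\sum_j\frac1{w_j}-n,\qquad\Phi:=\tfrac12\log\mu+\max\{\phi,1\}.$$
A *safe step* uses $\gamma=1-1/(2\sqrt n)$ and $\alpha=1/[8(H+2)]$. It is a short potential reduction step in the manner of [KMY91].

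**Algorithm C:**

Given $(x^0,s^0)\in\mathcal F_o$, repeat

1. Compute the step of Algorithm A, and accept it if it reduces $\Phi$ by at least $1/\sqrt n$.
2. If it is rejected, take one safe step, and then further safe steps until $\phi\le2$.

**Theorem 4.5.** *From every $(x^0,s^0)\in\mathcal F_o$ and for every $t\ge1$, Algorithm C reaches $\mu\le2^{-t}\mu_0$ with $O(\sqrt n\,[t+\phi(x^0,s^0)])$ projections. It rejects only finitely many steps, and converges 1-step Q-quadratically to a strictly complementary optimal pair.*

**Proof:** We have $1/\omega\le H+2$. From $\phi=\sum_j(w_j-1-\log w_j)$, we also have $\phi\ge0$ and $-1-\log\omega\le\phi\le H$.

For a safe step, (1) and $dx^Tds=0$ give
$$\|X^{-1}dx\|^2+\|S^{-1}ds\|^2\le\frac{\gamma^2H+n(1-\gamma)^2}{\omega}\le(H+2)\big(H+\tfrac14\big).$$
So each variable changes by at most one eighth of its value. Using $\log\theta\le\theta-1$, equation (4), and $-\log(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$, we get
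$$\phi^+-\phi\le-\alpha\gamma H+\frac\alpha8\Big(H+\frac14\Big)\le\alpha\Big(\frac1{32}-\frac{3H}8\Big). \tag{18}$$

If $\phi>2$, then $H>2$. By (18), both $\phi$ and $\Phi$ drop by at least $1/50$. In particular, every run of safe steps is finite.

If $\phi\le2$, then $\omega\ge\exp(-3)$. On that range, $(1-w_j)^2/w_j$ is at most an absolute constant times $w_j-1-\log w_j$. Thus $H=O(1)$, and $\log\mu$ drops by $\Omega(1/\sqrt n)$. Moreover, $\max\{\phi,1\}$ does not increase: (18) gives $\phi^+\le\phi$ if $H\ge1/12$, and $\phi^+<1$ otherwise.

So every step taken reduces $\Phi$ by $\Omega(1/\sqrt n)$, at a cost of at most two projections. The complexity bound follows.

Suppose there were infinitely many rejections. Then runs of safe steps would end at points with $\omega\ge\exp(-3)$ and arbitrarily small $\mu$. By Theorem 4.2, each step of Algorithm A started from such a point changes $\Phi$ by at most
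$$\tfrac12\log(C^*\mu)+n\log(1/\omega^*).$$
For small $\mu$ this is below $-1$. All later steps would then be accepted, a contradiction.

The tail of the sequence is therefore generated by Algorithm A. Since $\psi_{1/2}\le\Phi+1$, condition (b) of Theorem 4.3 holds. □

## 5 Degeneracy and Prescribed Neighborhoods

Algorithm I of [Tu92] uses
$$\gamma=\min\{\bar\gamma,\rho\mu\},\qquad\alpha=\min\Big\{\frac{\beta\gamma}{\max_j(-p_j)},\ \frac1{1+\gamma}\Big\}. \tag{19}$$
By (3), it never leaves $\mathcal N_\infty^-(\beta)$. We show that it can be slow however wide that neighborhood is, even when it starts in a much narrower one.

**Theorem 5.1.** *Let $0<\beta_0\le\beta<1$. There is a constant $\nu=\nu(\beta_0,\beta)$ such that, for every sufficiently large odd $n$, some linear program with $m=2$ has the following property. For every $K\ge1$ and every sufficiently small $\mu_0>0$, there is a starting point in $\mathcal N_\infty^-(\beta_0)$ with gap $n\mu_0$ from which:*

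*(a) every sequence of steps along (1) that stays in $\mathcal N_\infty^-(\beta)$, with $\mu_k/K\le\gamma_k\le K\mu_k$, $\alpha_k\in(0,1]$ and $\mu_k\to0$, has $\mu_{k+1}/\mu_k^2\to\infty$;*

*(b) rule (19), with any $\rho\in(0,K]$, has $\mu_{k+1}\ge(1-\nu/\sqrt n)\,\mu_k$ for all $k$.*

**Proof:** We may assume $\beta_0\le1/2$. Let $n=2l+1$ and $\eta:=1/\sqrt l$. In blocks of sizes $1,l,l$, define
$$g:=\big(1;\ (1-\beta_0)e;\ (1+\beta_0)e\big),\qquad d:=\big(-1;\ (\eta+1/l)e;\ -\eta e\big).$$
Let $A$ have rows $g^T$ and $d^T$, and let $b:=Ae=(n,0)^T$ and $c:=0$. The dual optimum $y=0$ is a degenerate vertex. We start from $x^0:=e$ and $s^0:=\mu_0g$.

Every pair in $\mathcal F_o$ has $s=\mu\sigma$, where $\sigma=g+\lambda d$ for some $\lambda<1$. Also $\sigma^Tx=n$ and $d^Tx=0$. Substitution shows that the solution of (1) is
$$s+ds=\gamma\mu(\sigma+rd),\qquad dx_j=\gamma\,\frac{1-x_j\sigma_j-rx_jd_j}{\sigma_j},\qquad r:=\frac{\sum_jd_j/\sigma_j}{\sum_jx_jd_j^2/\sigma_j}. \tag{20}$$
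Consequently,
$$\lambda^+=\lambda+\alpha\gamma r/\theta. \tag{21}$$

Suppose that an iterate lies in $\mathcal N_\infty^-(\beta)$, with $\lambda\ge0$ and $\|x-e\|_\infty\le1/2$. Then $(1-\beta)/2\le\sigma_1\le1$. For large $l$, the entries of $\sigma$ lie in $[1/2,\,1-\beta_0/2]$ on the second block and in $[1,\,3/2]$ on the third. Hence
$$\frac{\beta_0\sqrt l}{2}-\frac2{1-\beta}\le\sum_j\frac{d_j}{\sigma_j}\le4\sqrt l,\qquad\frac12\le\sum_j\frac{x_jd_j^2}{\sigma_j}\le\frac{22}{1-\beta}.$$
For large $l$, it follows that
$$1\le R:=\frac{\beta_0(1-\beta)\sqrt l}{88}\le r\le8\sqrt l .$$
By (20) and (21), we then have $\lambda^+\ge\lambda$ and $\|dx\|_\infty\le C_3\gamma$, where $C_3\ge1$ depends only on $n$ and $\beta$.

Let $\mu_0\le1/(4C_3K)$. In both (a) and (b), $\gamma_k\le K\mu_k\le1/2$. So
$$\alpha_k\gamma_k\le K\alpha_k\mu_k\le2K(\mu_k-\mu_{k+1}).$$
By induction, $\lambda_k\ge0$ and $\|x^k-e\|_\infty\le2C_3K\mu_0\le1/2$ for all $k$. Thus the estimates above hold at every iterate.

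(a) Since $\lambda_k<1$, (21) gives $\sum_k\alpha_k\gamma_k/\theta_k\le1/R$. The ratio $\mu_k^2/\mu_{k+1}=\mu_k/\theta_k$ is at most $2K\alpha_k\gamma_k/\theta_k$ if $\alpha_k\ge1/2$, and at most $2\mu_k$ otherwise. So it tends to zero.

(b) Since $r\ge1\ge\sigma_1$ and $x_1\ge1/2$, (20) gives $dx_1\ge\gamma r/(2\sigma_1)$ and $ds_1\le-\mu\sigma_1$. Hence $-p_1\ge\gamma R/2$, and (19) gives $\alpha\le2/R$. Therefore $\theta\ge1-2/R$. □

**Remark:** In this example, $\sum_k\alpha_k\gamma_k$ is small, so the large variables are almost frozen. Each quadratic step moves the normalized small variables by a fixed amount towards the maximizer of $\sum_j\log\sigma_j$. That maximizer lies outside the prescribed neighborhood.

## 6 Conclusion

For feasible iterates with a common step size, and with both parameters of the exact order of the gap, degeneracy is no obstacle to quadratic convergence of the basic primal-dual method. Strict complementarity of the limit points is necessary and sufficient. The iterates then stay in a wide neighborhood without being forced to, whereas forcing them into a given one can reduce the rate to a slow linear one.

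The asymptotic constants depend on the data, and our lower bound on $\omega_k$ is doubly exponentially small in $n$. We have not shown that Algorithm A, without a safeguard, satisfies the conditions of Theorem 4.3 from every starting point. Our proofs also do not cover infeasible iterates or different primal and dual step sizes.
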